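# A short proof of a perturbation bound for rank-deficient scaled total least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu, Qiao and Wei bounded the change in the minimum norm solution of a scaled total least squares (STLS) problem when $C=[A\ \lambda b]$, with $A$ of rank $k$, is perturbed by a matrix of 2-norm at most $\eta$. Both solutions are taken at truncation level $k$, and it is assumed that $\sigma_k(A)-\sigma_{k+1}(C)>2\eta$. We derive their bound, together with the existence of both solutions, from Weyl's inequality, a dimension count and the triangle inequality. A separate refinement gives, under the same assumptions, a bound that tends to zero with $\eta$.

## 1 Introduction

The scaled total least squares (STLS) problem is due to Rao [7]. In the form used by Paige and Strakoš [5], its data are $A\in\mathrm{R}^{m\times n}$ $(m>n)$, $b\in\mathrm{R}^m$ and $\lambda>0$. One looks for a correction $[G\ r]$ of least Frobenius norm that makes the system $(A+G)\lambda x=\lambda b-r$ consistent.

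Xu, Qiao and Wei [11] allow $A$ to be rank-deficient and work with the following solution. Let $k=\mathrm{rank}(A)\ge1$, and take a singular value decomposition (SVD)

$$C:=[A\ \lambda b]=U\Sigma V^T,\qquad V=\begin{bmatrix}V_{11}&V_{12}\\ v_{21}^T&v_{22}^T\end{bmatrix},\qquad V_{11}\in\mathrm{R}^{n\times k},$$

with $\sigma_1(C)\ge\cdots\ge\sigma_{n+1}(C)$. The *STLS solution at level $k$* exists when $v_{22}\neq0$, and is given by

$$\lambda x_{\rm STLS}=-V_{12}v_{22}/\|v_{22}\|^2. \tag{1}$$

Throughout, $\|\cdot\|$ is the 2-norm, and $(y,s)$ is the column vector obtained by appending the scalar $s$ to $y$.

Formula (1) has a familiar geometric meaning [2]. Let $\mathcal N$ be the span of the last $n+1-k$ columns of $V$, and put

$$\mathcal S=\{y\in\mathrm{R}^n:\ (y,-1)\in\mathcal N\}.$$

The points of this affine set are the vectors $y=V_{12}g$ with $v_{22}^Tg=-1$, and they satisfy $\|y\|^2=\|g\|^2-1$. The shortest such $g$ is $-v_{22}/\|v_{22}\|^2$. Hence *the solution exists exactly when $\mathcal S$ is nonempty, and $\lambda x_{\rm STLS}$ is then the shortest vector in $\mathcal S$.*

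For a perturbed matrix $\widehat C=C+E$, we define $\widehat{\mathcal N}$, $\widehat{\mathcal S}$ and $\widehat x_{\rm STLS}$ in the same way, with the same $k$. This agrees with [11, (15)], because $\widehat{\mathcal N}$ is the null space of the rank-$k$ truncated SVD of $\widehat C$.

The main theorem of [11], Theorem 4.1 there, bounds $\|x_{\rm STLS}-\widehat x_{\rm STLS}\|$. Its proof truncates both matrices and rewrites both solutions with pseudoinverses, using a result of M. Wei [10] on the rank of $V_{11}$. It then expands the difference into three terms. Separate estimates are needed for a pseudoinverse, for the change in the truncated matrix, and for the change in the truncated right-hand side. The same authors also give error analyses in [6, 12]; our step-by-step comparison is with [11] only. Earlier bounds for minimum norm total least squares solutions are due to M. Wei [10] and, in terms of subspace angles, to Fierro and Bunch [1]. First-order analyses can be found in [4, 13].

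Our proof moves $\lambda x_{\rm STLS}$ into $\widehat{\mathcal S}$ by a step in the row space of $A$, and estimates the length of that one step. Beyond the SVD and orthogonal projection, it uses only Weyl's inequality [3, Section 8.6],

$$|\sigma_i(C+E)-\sigma_i(C)|\le\|E\|\quad\text{for all } i. \tag{2}$$

The dimension count is of the kind used to prove the Courant–Fischer theorem. Identity (7) below is a geometric counterpart of Wedin's decomposition of a difference of minimum norm solutions [9], a form of which is used in [11].

Section 2 contains the whole proof. Section 3, which is not needed for it, sharpens the bound.

## 2 Perturbation Analysis

Let $\|E\|\le\eta$, write $\alpha=\sigma_k(A)$ and $\beta=\sigma_{k+1}(C)$, and assume that

$$\delta:=\alpha-\beta-2\eta>0.$$

Let $\mathcal R=\mathrm{range}(A^T)$. The SVD of $A$ gives

$$\|C(p,0)\|=\|Ap\|\ge\alpha\|p\|\qquad(p\in\mathcal R), \tag{3}$$

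while the SVD of $\widehat C$ and (2) give

$$\|Cw\|\le\|\widehat Cw\|+\eta\|w\|\le(\beta+2\eta)\|w\|\qquad(w\in\widehat{\mathcal N}). \tag{4}$$

Since $\alpha>\beta+2\eta$, the subspaces $\mathcal R\times\{0\}$ and $\widehat{\mathcal N}$ meet only in zero. Their dimensions are $k$ and $n+1-k$, so

$$\mathrm{R}^{n+1}=(\mathcal R\times\{0\})\oplus\widehat{\mathcal N}. \tag{5}$$

In particular, some vector of $\widehat{\mathcal N}$ has a nonzero last entry, so $\widehat x_{\rm STLS}$ exists. The case $E=0$ shows that $x_{\rm STLS}$ exists.

Put $y=\lambda x_{\rm STLS}$, $\widehat y=\lambda\widehat x_{\rm STLS}$ and $z=(y,-1)$. Split $z=(p,0)+w$ according to (5). Since $z\in\mathcal N$, we have $\|Cz\|\le\beta\|z\|$. By (3) and (4),

$$\alpha\|p\|\le\|Cz\|+\|Cw\|\le\beta\|z\|+(\beta+2\eta)(\|z\|+\|p\|),$$

that is,

$$\delta\|p\|\le2(\beta+\eta)\|z\|. \tag{6}$$

Now $w=(y-p,-1)$, so $y-p\in\widehat{\mathcal S}$. Let $P$ be the orthogonal projector onto the direction space $\{h:(h,0)\in\widehat{\mathcal N}\}$ of $\widehat{\mathcal S}$. The shortest vector in $\widehat{\mathcal S}$ is then $\widehat y=(I-P)(y-p)$, so

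$$y-\widehat y=Py+(I-P)p. \tag{7}$$

Therefore

$$\|y-\widehat y\|\le\|z\|+\|p\|\le\frac{\delta+2(\beta+\eta)}{\delta}\,\|z\|=\frac{\alpha+\beta}{\delta}\,\|z\|.$$

Division by $\lambda$ completes the proof of the following result.

**Theorem 2.1** *Let $A\in\mathrm{R}^{m\times n}$, $m>n$, have rank $k\ge1$, and let $b\in\mathrm{R}^m$ and $\lambda>0$. Let $C=[A\ \lambda b]$ and $\widehat C=C+E$, where $\|E\|\le\eta$ and $\sigma_k(A)-\sigma_{k+1}(C)>2\eta$. Then the STLS solutions at level $k$ for $C$ and $\widehat C$ both exist, and*

$$
\begin{aligned}
\|x_{\rm STLS}-\widehat x_{\rm STLS}\|
&\le\frac{\sigma_k(A)+\sigma_{k+1}(C)}{\sigma_k(A)-\sigma_{k+1}(C)-2\eta}\sqrt{\|x_{\rm STLS}\|^2+\lambda^{-2}}\\[4pt]
&\le\frac{(\sigma_k(A)+\sigma_{k+1}(C))(\|x_{\rm STLS}\|+\lambda^{-1})+\eta}{\sigma_k(A)-\sigma_{k+1}(C)-2\eta}.
\end{aligned}
$$

The last expression is the bound of [11, Theorem 4.1]. There $\eta$, the size of $E$, is a moderate multiple of the unit roundoff times $\|C\|$; here it may be any upper bound on $\|E\|$ that satisfies the gap condition. No assumption is made on the rank of the perturbed data.

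The argument also avoids a small slip in [11]. The passage from (19) to (20) there bounds the change in $b$ by $\eta$, whereas $\|E\|\le\eta$ only bounds it by $\eta/\lambda$. Theorem 2.1 confirms that the stated result holds for every $\lambda>0$.

## 3 Refinement

The bounds in Theorem 2.1 are never smaller than $\|x_{\rm STLS}\|$, even when $E=0$. We now remove this defect by estimating the two terms of (7) more closely, with the notation and assumptions of Section 2.

We first show that, for any $\xi\in\mathrm{R}^{n+1}$ with splitting $\xi=(p_\xi,0)+w_\xi$ in (5),

$$C^TC\xi=\mu^2\xi,\quad 0\le\mu\le\beta\qquad\Longrightarrow\qquad\|p_\xi\|\le\frac{\eta}{\delta}\|\xi\|. \tag{8}$$

Let $\widehat\sigma_i,\widehat u_i,\widehat v_i$ be the singular values and vectors of $\widehat C$. Put $a=\alpha-\eta$ and $t=\beta+\eta$, so that $a-t=\delta$. Appending a column does not decrease singular values [3, Section 8.6], so $\sigma_k(C)\ge\alpha$. By (2), $\widehat\sigma_i\ge a$ for $i\le k$ and $\widehat\sigma_i\le t$ for $i>k$. Moreover, $\|\widehat C(p_\xi,0)\|\ge a\|p_\xi\|$ by (3), and $\widehat v_i^Tw_\xi=0$ for $i\le k$. Expanding $(p_\xi,0)$ in the basis $\widehat v_i$ and dropping the nonpositive terms with $i>k$, we get

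$$(a^2-t^2)\|p_\xi\|^2\le\|\widehat C(p_\xi,0)\|^2-t^2\|p_\xi\|^2\le\sum_{i=1}^k(\widehat\sigma_i^2-\mu^2)(\widehat v_i^T\xi)^2. \tag{9}$$

To estimate the sum we use left and right residuals, as in Wedin's proof of the $\sin\theta$ theorem [8]. Let $q=C\xi/\mu$ if $\mu>0$, and $q=0$ otherwise. Then $C\xi=\mu q$, $C^Tq=\mu\xi$ and $\|q\|\le\|\xi\|$. Define

$$f_i:=\widehat u_i^TE\xi=\widehat\sigma_i\widehat v_i^T\xi-\mu\widehat u_i^Tq,\qquad g_i:=\widehat v_i^TE^Tq=\widehat\sigma_i\widehat u_i^Tq-\mu\widehat v_i^T\xi.$$

Then $(\widehat\sigma_i^2-\mu^2)\widehat v_i^T\xi=\widehat\sigma_if_i+\mu g_i$. By the Cauchy–Schwarz inequality and $\mu/\widehat\sigma_i\le t/a<1$, the $i$th term of the sum in (9) is

$$\frac{(\widehat\sigma_if_i+\mu g_i)^2}{\widehat\sigma_i^2-\mu^2}\le\frac{\widehat\sigma_if_i^2+\mu g_i^2}{\widehat\sigma_i-\mu}\le\frac{af_i^2+tg_i^2}{\delta}.$$

Both $\sum f_i^2$ and $\sum g_i^2$ are at most $\eta^2\|\xi\|^2$. So the sum in (9) is at most $(a+t)\eta^2\|\xi\|^2/\delta$, which proves (8).

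We apply (8) twice. The subspace $\mathcal K=\mathrm{null}(A)\times\{0\}$ lies in $\mathrm{null}(C)\subseteq\mathcal N$. Thus $y+\mathrm{null}(A)\subseteq\mathcal S$, and the minimality of $y$ gives $y\in\mathcal R$. Since $\dim\mathcal K=\dim\mathcal N-1$, the vector $z$ spans the orthogonal complement of $\mathcal K$ in $\mathcal N$. Both subspaces are invariant under the symmetric matrix $C^TC$, so $z$ is an eigenvector of $C^TC$, with eigenvalue at most $\beta^2$. Hence (8) gives

$$\|p\|\le\frac{\eta}{\delta}\|z\|. \tag{10}$$

Next, write $h:=Py=h_0+h_1$ with $h_0\in\mathrm{null}(A)$ and $h_1\in\mathcal R$. Since $(h,0)\in\widehat{\mathcal N}$, the splitting of $(h_0,0)$ in (5) is $(-h_1,0)+(h,0)$. By (8) with $\mu=0$, we have $\|h_1\|\le\eta\|h_0\|/\delta\le\eta\|h\|/\delta$. As $\|h\|^2=y^Th=y^Th_1$, it follows that

$$\|Py\|\le\frac{\eta}{\delta}\|y\|. \tag{11}$$

The two terms of (7) are orthogonal, so (10) and (11) yield $\|y-\widehat y\|^2\le(\eta/\delta)^2(2\|y\|^2+1)$. This proves our second result.

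**Theorem 3.1** *Under the assumptions of Theorem 2.1,*

$$\|x_{\rm STLS}-\widehat x_{\rm STLS}\|\le\frac{\eta\,\sqrt{2\|x_{\rm STLS}\|^2+\lambda^{-2}}}{\sigma_k(A)-\sigma_{k+1}(C)-2\eta}.$$

For fixed $A$, $b$ and $\lambda$ with $\sigma_k(A)>\sigma_{k+1}(C)$, the error is therefore $O(\eta)$. This makes quantitative the stability anticipated in the discussion after [11, Theorem 4.1].
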